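# Where Should In-Context Search Resume? Optimal Sampling Complexity of Reflection-Driven Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context search, a language model attempts a problem, reflects on where the attempt went wrong, and tries again. Wolf, Wies and Shashua proved that $\widetilde O(knW)$ attempts suffice when reflection often finds the first error. Here $n$ is the reasoning depth, $W$ the branching factor and $k$ the number of correct traces. We determine the optimal number of attempts in their model. Suppose each step is correct with probability at least $\gamma$, and a first error that has been seen $m$ times is located with probability at least $p$. If the model resumes just before the flagged step, their update rule with a large enough rate needs $O(n\min\{W,1/\gamma\}(m+1/p))$ attempts in expectation, for every $k$. We prove a matching lower bound for all search procedures. It covers the dependence on the failure probability and, for $\gamma=1/W$, the leading constant. Restarting from the empty prefix can instead cost the full factor $kW$. When reflections arrive up to $\Delta$ steps late and $m$ is not too large, the optimal order is $n\gamma^{-(\Delta+1)}/(p(\Delta+1))$.

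## 1 Introduction

Reasoning models often solve a problem through a series of attempts, each conditioned on a critique of the earlier ones. Independent sampling pays for every step of a solution at once, so its cost can grow exponentially with the number of steps. A critique that points to the first wrong step lets the model pay for the steps separately.

Wolf, Wies and Shashua [1] made this precise. In their model, reflection flags one step of each failed attempt, and the logit of that step drops by $\eta$. Their main theorem (Theorem 4.3 of [1], extended to $k$ correct traces in its Appendix C) gives success with probability $1-\delta$ within

$$
\widetilde O\Big(knWm+\frac{knW}{p\eta}\log\frac1\gamma+\frac1{p^2}\log\frac1\delta\Big) \tag{1}
$$

attempts. Two factors limit this guarantee. If each step has two correct phrasings, then $k=2^n$ and the bound is exponential. Also, $W$ counts all possible next reasoning steps, so it can be enormous even when the model is usually right.

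We show that both factors come from a choice that [1] leaves free: the prefix from which the next attempt starts. If every attempt starts from the empty prefix, both are necessary (Proposition 4.1). If the model resumes just before the flagged step, $k$ disappears and $W$ is replaced by $\min\{W,1/\gamma\}$ (Theorem 4.3). The assumptions on the prior, the reflection and the update are unchanged. For $\eta\ge\log(1/\gamma)$, the number of attempts is $O(T^*)$ with probability $1-\delta$, where

$$
T^*=\Big(m+\frac1p\Big)\min\Big\{nW,\ \frac{n+\log(1/\delta)}{\gamma}\Big\}+\frac1p\log\frac1\delta . \tag{2}
$$

No search procedure improves on this order until the budget is exponential in $n$ (Theorem 4.2).

We then consider reflections that are up to $\Delta$ steps late. The bound of [1] for this case scales as $knW^{\Delta+1}$ and needs two further assumptions. We remove both assumptions and the factor $k$, and replace $W$ by $1/\gamma$ (Theorem 5.1).

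The contributions are:

- The optimal sampling complexity under early reflection, jointly in $n,W,\gamma,m,p$ and $\delta$, attained by the update rule of [1].
- A sharp form of (1) for arbitrary restart rules, and an exponential separation between two such rules.
- Matching upper and lower bounds under delayed reflection.

## 2 Related Work

**Reflection-driven search:** The framework, and the idea of charging each failed attempt to its first error, are from [1]. Earlier, Shalev-Shwartz and Shashua [2] analyzed a depth-first search that tries about $\gamma^{-1}\log(n/\delta)$ continuations per node. Their bound is already free of $k$ and $W$, but it needs backtracking to land on the last correct prefix with high probability. Here a reflection may be misplaced most of the time, and it may be useless on the first $m$ encounters with an error.

**Search with step-level verifiers:** Botta et al. [3] and Balcan et al. [4] amplify weak generators with a verifier that judges prefixes directly. Lipkin et al. [5] study resampling a token without replacement until it passes a check. The one-node computation in our proof extends the cost analysis of that sampler to soft penalties.

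**Backtracking rules:** Returning to the step blamed for a failure is classical backjumping [6], and Samanta et al. [7] apply it to language models that locate their own errors. Our contribution is its analysis and its optimality under unreliable reflection. Randomized backtracking is analyzed by Rohatgi et al. [8] for imperfect value functions, and Davis et al. [9] test a geometric rollback experimentally. The outer loop in Appendix G.2 is the check-and-retreat walk of Feige et al. [10].

## 3 In-Context Search with a Restart Rule

We use the model of [1], writing $m,p$ for its $m_r,p_r$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

### 3.1 The Prior over Reasoning Traces

Prefixes of reasoning traces form a rooted tree of depth at most $n$ and branching factor at most $W\ge2$. Complete traces are leaves, and $|v|$ is the depth of node $v$. The base model moves from the parent of $v$ to $v$ with probability $q(v)>0$.

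There are $k\ge1$ correct leaves. A node is *correct* if it lies on the path to one of them. An incorrect child of a correct node is a *first error*, and every incorrect trace contains exactly one.

**Assumption 3.1 (Local support).** At each correct internal node $u$, the correct children have total prior probability $\gamma_u\ge\gamma$, where $0<\gamma<1$.

### 3.2 Reflection

In round $t$ a trace $\omega_t$ is submitted. Let $T$ be the first round in which it is correct. Let $\mathcal C_t$ be the history through round $t$, including the searcher's random choices.

**Definition 3.2 (Reflection with delay $\Delta$).** Suppose round $t$ fails and its first error has depth $\kappa_t$. The reflection *flags* the node of $\omega_t$ at some depth $r_t\ge\kappa_t$. The round is *eligible* if its first error lay on at least $m$ earlier attempts. In eligible rounds,
$$\Pr(r_t\le\kappa_t+\Delta\mid\mathcal C_{t-1},\omega_t)\ge p .$$

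The reflection is otherwise arbitrary and may adapt to the history. The main theorem of [1] concerns $\Delta=0$, which we assume unless stated otherwise. An *instance* consists of a tree, a prior, a set of correct leaves and a reflection satisfying these conditions.

### 3.3 Updates and Restarts

**Definition 3.3 (In-context search protocol).** Let $f(v)$ be the number of flags that $v$ has received, and give $v$ the *weight* $q(v)e^{-\eta f(v)}$. Each round chooses a restart prefix, either the root or a previously generated prefix that contains no flagged node. It extends this prefix to a leaf by drawing children in proportion to their weights. We allow $\eta\in(0,\infty]$, where $\eta=\infty$ means the limiting sampling probabilities.

**Definition 3.4 (Resumption).** After a failed round $t$, let $s_t$ be the smallest depth at which $\omega_t$ has a flagged node, counting the new flag. The next round restarts from the prefix of $\omega_t$ of length $s_t-1$.

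Resumption is one of the restart rules allowed by Definition 3.3, and it has no parameters. Its restart prefix may be incorrect, since the flag may be late.

Our general lower bounds apply to a larger class. A *search procedure* knows the tree, the prior and all parameters. In each round it may submit any leaf, chosen adaptively and at random. It does not know which leaves are correct.

We write
$$
\sigma=\frac{1-\gamma}{\gamma},\qquad \rho=\Big(\frac1\sigma+\frac1{W-1}\Big)^{-1}\le\min\{\sigma,W-1\}.
$$

## 4 How Many Attempts Are Needed?

### 4.1 Failure Modes

**Restarting from the root.** A model that always starts afresh spreads its attempts over all correct branches. It must then correct the errors of each branch separately.

**Proposition 4.1 (Root restarts pay for $k$ and $W$).** Let $\gamma\le1/2$, $k=2^j$, $h=n-j-1\ge4$ and $K=h(W-1)$. There is an instance with $k$ correct traces on which the protocol with root restarts satisfies, for every $\eta$,
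$$
\Pr(T\le t)\le(k+t)2^{-h/2}\quad\text{if } t\le \frac{kK}{12}\max\Big\{m+1,\frac1p\Big\},
$$
$$
\Pr(T\le t)\le(k+t)2^{-\sqrt h}\quad\text{if } t\le \frac{kK}{6p\eta}\log(\sigma\sqrt h).
$$

Thus a theorem covering all restart rules cannot remove $k$ or $W$ from (1), even for $\gamma=1/2$. The proof is in Appendix E.

**Limited information.** Other costs cannot be avoided by any procedure.

**Theorem 4.2 (Lower bounds for all procedures).** There is an absolute constant $c_0>0$ such that the following hold for every search procedure.

**(a)** Let $n\ge2$, $\gamma\le1/2$, $p\le1/2$ and $\delta\le1/64$. On some instance,
$$\Pr\Big(T>\min\big\{c_0T^*,\ \tfrac12(3/2)^{n/2}\big\}\Big)\ge\delta .$$

**(b)** Fix $W,m,p$, a number $\varepsilon>0$, and $\gamma=c/W$ with $c$ an integer. On some instance of depth $n$, with probability tending to one as $n\to\infty$,
$$T\ge(1-\varepsilon)\,n\,\frac{W-c}{c+1}\Big(m+\frac1p\Big).$$

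**(c)** Let $\gamma W$ be an integer, $\Delta+1\le n/2$ and $\gamma^{\Delta+1}\le2/3$. On some instance with delay $\Delta$,
$$\Pr\Big(T>\min\Big\{\frac{n\gamma^{-(\Delta+1)}}{192\,p(\Delta+1)},\ \frac{\gamma^{-n/2}}2\Big\}\Big)\ge\frac1{24}.$$

Some exponential cap is necessary, because a procedure can enumerate all traces. In (a), the condition $p\le1/2$ is used only for the last term of $T^*$. The proof is in Appendix F.

### 4.2 Success Conditions

Resumption never discards a correct step. The search therefore follows a single correct path, although it need not know how far along that path it is.

**Theorem 4.3 (Optimal in-context search under early reflection).** Suppose that:

1. (Support) Assumption 3.1 holds.
2. (Reflection) Definition 3.2 holds with $\Delta=0$.
3. (Protocol) The model follows Definition 3.3 with resumption.

Then, for any number of correct traces,
$$
\mathbb E T\le1+n\Big(\rho m+\frac\lambda p\Big),\qquad
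\lambda=\min\Big\{\sigma,\ \rho+\frac{W-1}\eta\log\Big(1+\frac\sigma{W-1}\Big)\Big\}. \tag{3}
$$
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
T=O\Big(\min\Big\{nW\Big(m+\frac{1+\eta^{-1}\log(1/\gamma)}p\Big),\ \Big(m+\frac1p\Big)\frac{n+\log(1/\delta)}\gamma\Big\}+\frac1p\log\frac1\delta\Big). \tag{4}
$$

The proof is in Appendix C. For $\eta\ge\log(1/\gamma)$, (4) is $O(T^*)$ and matches Theorem 4.2(a).

For $\eta=\infty$, (3) becomes $\mathbb ET\le1+n\rho(m+1/p)$. If $\gamma=1/W$, then $\rho=(W-1)/2$, which is exactly the constant in Theorem 4.2(b). The minimax expected cost is then
$$(1+o(1))\,\frac{n(W-1)}2\Big(m+\frac1p\Big).$$
For general $\gamma=c/W$ with $W\ge3$, the upper and lower constants differ by a factor of at most $1+1/(W-2)$.

The first entry of the minimum in (4) improves (1) by removing $k$ and the hidden logarithms, and the confidence term has $1/p$ in place of $1/p^2$. Our bound contains a term $nW/p$ that (1) does not display. That term arises from rounding the number of flags per step up to an integer. Theorem 4.2 shows that (1) also needs it when $\eta$ is large.

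**Extensions and robustness.**

- **Arbitrary restart rules.** Under the hypotheses of [1] alone, with probability at least $1-\delta$,
$$T=O\Big(knW\Big(m+\frac{1+\eta^{-1}\log(2n/\gamma)}p\Big)+\frac1p\log\frac1\delta\Big). \tag{5}$$
The proof is in Appendix D. By Proposition 4.1, this order is attained for constant $\delta$ when $\gamma\le1/2$ and the bound is polynomial in $n$.
- **False positives.** Suppose each correct node may also be flagged up to $d$ times, with $d$ known. A variant that ignores the first $d$ flags on each node satisfies (3) and (4) with $m$ replaced by $m+d/p$ (Appendix C).

**Corollary (Exponential gap between restart rules).** Take $W=2$, $\gamma=1/2$, $m=0$, $p=1$ and $k=2^{\lfloor n/4\rfloor}$ in Proposition 4.1. Root restarts succeed within $2^{\lfloor n/4\rfloor}$ attempts with probability $O(2^{-n/8})$. Resumption needs at most $n+1$ attempts in expectation on the same instance.

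**Remark 4.4 (A bound in terms of the pass rate).** If there is one correct trace and its prior probability is $\pi$, then resumption satisfies
$$\mathbb ET\le1+(W-1)\Big(m+\frac{1+1/\eta}p\Big)\log\frac1\pi .$$
Independent sampling needs $1/\pi$ attempts in expectation. Appendix C gives the version for several correct traces.

## 5 Delayed Reflections

When $\Delta\ge1$, the first error may never be flagged, so the model must sometimes retreat beyond the flag. In *geometric resumption* it draws an independent $J_t\in\{0,1,\dots\}$ with
$$\Pr(J_t\ge j)=\beta^j,\qquad \beta=\frac{\gamma\Delta}{\Delta+1},$$
and restarts from the prefix of $\omega_t$ of length $\max\{0,s_t-1-J_t\}$. This rule is also allowed by Definition 3.3.

**Theorem 5.1 (Search under delayed reflection).** Let $1\le\Delta<n$, and let the number of correct traces be arbitrary.

**(a)** For every $\eta$, the protocol with geometric resumption satisfies
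$$\mathbb ET\le1+n\sigma\big(1+(1-\gamma)\Delta\big)\Big(m+\frac{e\,\gamma^{-\Delta}}p\Big).$$

**(b)** If $\gamma\le1/2$ and $pm\le\gamma^{-(\Delta+1)/4}$, there is a search procedure with
$$\mathbb ET=O\Big(\frac{n\,\gamma^{-(\Delta+1)}}{p(\Delta+1)}\Big).$$

The proof is in Appendix G. Part (b) matches Theorem 4.2(c). If $\gamma<1/W$, a procedure can replace the prior by the uniform distribution on children and apply either part with $\gamma=1/W$.

The delayed bound in [1] assumes that flags propagate upward and that every edge has prior probability at least $\gamma$. Theorem 5.1 needs neither assumption. For example, with $\gamma=0.95$ and $\Delta=20$, part (a) gives at most $1+n(0.11m+0.8/p)$ expected attempts, while the bound in [1] contains $knW^{21}$.

## 6 Discussion

Under early reflection, each reasoning step costs about $\min\{W,1/\gamma\}$ wrong choices, and each wrong choice costs $m+1/p$ attempts to diagnose. The logit update of [1] attains this cost when the model keeps the work that precedes the flag. The same update can take exponentially long when that work is discarded. Under delay, the cost is governed by $\gamma^{\Delta+1}$, the guaranteed chance of producing $\Delta+1$ correct steps without help. Appendix A lists what these results do not cover.

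## A Limitations

**Assumptions:** As in [1], final answers are checked exactly, and cost is measured in attempts. Apart from the bounded false positives above, flags never precede the first error. The procedures for delayed reflection use $\gamma$ and $\Delta$. The one in Theorem 5.1(b) also uses $m$ and $p$, and it is not an instance of the logit protocol.

**Theoretical results:** The lower bounds are worst-case statements. For delayed reflection with $\gamma\le1/2$ and $\gamma W$ an integer, we obtain the exact order when $pm\le\gamma^{-(\Delta+1)/4}$. For larger $m$, a gap of $O((\Delta+1)^2)$ remains. We report no experiments.

## B Two Counting Lemmas

**Lemma B.1.** Call some rounds *trials* and some trials *hits*, both determined by the end of the round. Suppose that, for some $a\in(0,1]$,
$$\Pr(t\text{ is a hit}\mid\mathcal C_{t-1})\ge a\Pr(t\text{ is a trial}\mid\mathcal C_{t-1}).$$
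Let $R_t$ and $H_t$ count trials and hits through round $t$. Then $\mathbb ER_\infty\le\mathbb EH_\infty/a$. With probability at least $1-\delta$,
$$R_t\le\frac2a\Big(H_t+\log\frac1\delta\Big)\quad\text{for all }t.$$

*Proof.* For the first claim, take expectations and sum over $t$. For the second, let $x$ be the conditional probability of a trial. The conditional expectation of the one-round growth factor of $e^{aR_t/2}2^{-H_t}$ is at most
$$1-x+xe^{a/2}(1-a/2)\le1 .$$
This process is therefore a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Take logarithms. ∎

**Lemma B.2.** Let $N_1,\dots,N_n$ be adapted nonnegative integer variables with $\Pr(N_i\ge j\mid\text{past})\le(1-a)^j$ for all $j$. With probability at least $1-\delta$,
$$\sum_iN_i\le\frac2a\Big(n+\log\frac1\delta\Big).$$

*Proof.* Put $z=(1-a/2)^{-1}\ge e^{a/2}$. Comparison with a geometric variable gives
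$$\mathbb E[z^{N_i}\mid\text{past}]\le\frac a{1-(1-a)z}=2-a .$$
Hence $\Pr(\sum_i N_i\ge x)\le2^ne^{-ax/2}$. ∎

## C Proof of Theorem 4.3

View the search as a sequence of single-step draws. Call the deepest correct node of the trace under construction the *anchor*.

Flagged nodes are incorrect, so $s_t\ge\kappa_t$ and the next restart prefix contains the anchor. The anchor therefore never moves up. It moves down exactly when one of its correct children is drawn, and every draw made at a correct node is made at the current anchor. At most $n$ internal nodes serve as anchor. When $u$ becomes the anchor, none of its children has been drawn.

For an internal anchor $u$, define:

- $N_u$, the number of draws of incorrect children of $u$;
- $A_u$, the number of distinct incorrect children drawn;
- $F_u$, the number of flags placed on children of $u$.

Let $N,A,F$ be the sums over all internal anchors. No restart prefix contains a flagged node. Hence a child $v$ can receive its $(j+1)$-st flag only if it was drawn while carrying exactly $j$ flags. In particular $F_u\le N_u$, and clearly $A_u\le N_u$.

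**Lemma C.1.** Condition on a moment at which $u$ is the anchor. Before each later draw at $u$, designate a set of incorrect children of total weight at most $w$, as a function of the past. The probability that some draw falls in its designated set is at most $w/(w+\gamma_u)$.

*Proof.* The correct children always have total weight $\gamma_u$. Stop at the first draw at $u$ that is designated or correct, and let $\alpha,\alpha'$ be the probabilities of these two endings. At each draw, the first outcome is at most $w/\gamma_u$ times as likely as the second. Summing over draws gives $\alpha\le(w/\gamma_u)\alpha'$. Also $\alpha+\alpha'\le1$, and there are no draws at $u$ after a correct one. ∎

**From flags to rounds.** Each first error accounts for at most $m$ ineligible failed rounds. So
$$T-1\le mA+R, \tag{6}$$
where $R$ is the number of eligible rounds. Apply Lemma B.1 with $a=p$. The trials are the eligible rounds, and the hits are those with $r_t=\kappa_t$. There are at most $F$ hits. Thus $\mathbb ER\le\mathbb EF/p$ and, with probability at least $1-\delta/2$,
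$$R\le\frac2p\Big(F+\log\frac2\delta\Big). \tag{7}$$

**Expected cost.** Condition on the history at the moment $u$ becomes the anchor. Sums over $v$ below run over the incorrect children of $u$.

These children always have total weight at most $1-\gamma_u$. Repeated use of Lemma C.1 gives
$$\Pr(N_u\ge j)\le(1-\gamma)^j, \tag{8}$$
so $\mathbb EF_u\le\mathbb EN_u\le\sigma$.

Next fix $v$ and $j\ge0$. Designate $\{v\}$ when $v$ has exactly $j$ flags, and the empty set otherwise. By Lemma C.1, $v$ is drawn while carrying $j$ flags with probability at most $(1+\gamma_ue^{\eta j}/q(v))^{-1}$. Taking $j=0$ gives
$$\mathbb EA_u\le\sum_v\frac{q(v)}{q(v)+\gamma_u}. \tag{9}$$
Now sum over $j$, bounding the terms with $j\ge1$ by the integral over $[0,\infty)$:
$$\mathbb EF_u\le\sum_v\Big[\frac{q(v)}{q(v)+\gamma_u}+\frac1\eta\log\Big(1+\frac{q(v)}{\gamma_u}\Big)\Big]. \tag{10}$$

There are at most $W-1$ ratios $q(v)/\gamma_u$, and they sum to at most $\sigma$. The functions $x/(1+x)$ and $\log(1+x)$ are concave and increasing, and they vanish at $0$. Jensen's inequality therefore gives $\mathbb EA_u\le\rho$ and, together with (8), $\mathbb EF_u\le\lambda$. Summing over anchors and using (6) proves (3). In particular $T$ is finite almost surely.

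**High-probability cost.** By (8) and Lemma B.2, with probability at least $1-\delta/2$,
$$\max\{A,F\}\le N\le\frac2\gamma\Big(n+\log\frac2\delta\Big).$$
With (6) and (7), this proves (4) for the second entry of the minimum.

For the first entry, let $\ell=\max\{1,\lceil\eta^{-1}\log(1/\gamma)\rceil\}$. Let $N'_u$ count the draws of children of $u$ that already have at least $\ell$ flags. Such children have total weight at most $\gamma$, so Lemma C.1 gives $\Pr(N'_u\ge j)\le2^{-j}$. Each flag on a child beyond its $\ell$-th requires a separate draw of this kind. By Lemma B.2, with probability at least $1-\delta/2$,
$$F\le n(W-1)\ell+4\Big(n+\log\frac2\delta\Big).$$
Also $A\le n(W-1)$. Substituting into (6) and (7) proves (4) for the first entry. Both entries are deterministic, so we may use whichever is smaller. ∎

**Proof of Remark 4.4.** From anchor $u$, the next anchor is the correct child $v$ with probability $q(v)/\gamma_u$. If $P$ is the prior on traces, the final trace therefore has law
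$$Q(y)=P(y)\Big/\prod_{u}\gamma_u$$
on correct traces $y$, where the product runs over the internal nodes of $y$. For an incorrect child $v$,
$$\frac{q(v)}{q(v)+\gamma_u}\le\log\Big(1+\frac{q(v)}{\gamma_u}\Big)\le\log\frac1{\gamma_u}.$$
So (6), (9) and (10) give
$$\mathbb ET\le1+(W-1)\Big(m+\frac{1+1/\eta}p\Big)\mathrm{KL}(Q\,\|\,P).$$
With one correct trace, the divergence equals $\log(1/\pi)$. ∎

**False positives.** Call a flag *effective* if its node already had at least $d$ flags. Use only effective flags in Definitions 3.3 and 3.4. If the last trace carries none, submit it again.

Effective flags fall only on incorrect nodes. The anchor argument and the bounds on $A$ and $F$ therefore hold with $F$ counting effective flags. The number of hits is now at most $dA+F$. Substituting this into (6) and Lemma B.1 gives (3) and (4) with $m+d/p$ in place of $m$. ∎

## D Proof of the Bound for Arbitrary Restart Rules

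There are at most $K=kn(W-1)$ first errors. Let $\ell=\max\{1,\lceil\eta^{-1}\log(4n/\gamma)\rceil\}$, and call a first error *spent* once it has $\ell$ flags.

A restart prefix contains no spent node. At a correct node, a spent child is drawn with probability at most $e^{-\eta\ell}/\gamma\le1/(4n)$. So each round has a spent first error with conditional probability at most $1/4$. If $U_t$ counts such rounds through time $t$, then $\mathbb E2^{U_t}\le(5/4)^t\le2^{t/3}$. For fixed $t$, with probability at least $1-\delta/2$,
$$U_t\le t/3+\log_2(2/\delta).$$

Apply Lemma B.1 to the eligible rounds whose first error is not spent, with a hit when $r_t=\kappa_t$. There are at most $K\ell$ hits. There are also at most $Km$ ineligible failed rounds. Outside an event of probability $\delta$, failure of the first $t$ rounds thus implies
$$t\le Km+\frac2p\Big(K\ell+\log\frac2\delta\Big)+\frac t3+\log_2\frac2\delta .$$
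The smallest integer $t$ that violates this inequality satisfies (5). ∎

## E Proof of Proposition 4.1

**The instance.** The first $j$ levels form a complete binary tree of correct nodes with the uniform prior. From each of its $k$ bottom nodes, a single correct path runs to depth $n$. Call the subtree of such a bottom node a *branch*. Each internal node of the correct path has one correct child of prior $\gamma$ and $W-1$ incorrect children of equal prior. Each incorrect child continues by a single chain to depth $n$.

In every round the reflection tosses an independent coin with heads probability $p$. It flags the first error if the round is eligible and the coin shows heads. Otherwise it flags depth $n$.

**Success within a branch.** Each round enters an independent uniformly random branch. In a branch, consider the $h$ path nodes $u$ whose children have depth less than $n$, and their $K$ incorrect children. Let $x_u$ be the average of $e^{-\eta f(v)}$ over the incorrect children of $u$. A round in this branch succeeds with probability at most $\prod_u(1+\sigma x_u)^{-1}$. This gives two estimates.

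1. If at most $K/2$ of these children are flagged, then $\sum_ux_u\ge h/2$. Since $\sigma\ge1$ and $1+x\ge2^x$ on $[0,1]$, the success probability is at most $2^{-h/2}$.
2. Let $G=\eta^{-1}\log(\sigma\sqrt h)$, and suppose these children carry at most $KG$ flags in total. Both $e^{-y}$ and $\log(1+\sigma e^{-y})$ are convex and decreasing. Two uses of Jensen's inequality bound the success probability by $(1+h^{-1/2})^{-h}\le2^{-\sqrt h}$.

**Counting visits.** In $t$ rounds, a branch receives $\mathrm{Bin}(t,1/k)$ visits, of which $\mathrm{Bin}(t,p/k)$ show heads. Each flagged child above requires $m+1$ visits of its own, and each flag on such a child requires a heads visit. We use the Chernoff bound $\Pr(X\ge x)\le2^{-x}$, valid for binomial $X$ and $x\ge6\mathbb EX$.

If $t\le kK(m+1)/12$, apply it to visits with $x=K(m+1)/2$. If $t\le kK/(12p)$, apply it to heads visits with $x=K/2$. In either case, estimate 1 applies to every branch through round $t$, except with probability $k2^{-h/2}$. A union bound over rounds proves the first claim.

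For the second claim, if $G\ge1/2$, apply the Chernoff bound to heads visits with $x=KG$ and use estimate 2. If $G<1/2$, use the first claim. In both cases we use $h/2\ge\sqrt h$. ∎

## F Proof of Theorem 4.2

We construct a random instance. Averaging then gives a fixed instance for each procedure.

**The instance.** Take the complete $W$-ary tree of depth $n$ with the uniform prior. Independently at each internal node, label a uniformly random set of $c$ outgoing edges *good*, where $\gamma W\le c<W$. A leaf is correct if all its edges are good. Assumption 3.1 holds.

Use $(L,m_0)=(1,m)$ for parts (a) and (b), and $(L,m_0)=(\Delta+1,0)$ for part (c). Each round has an independent coin with heads probability $p$. On heads, if the first error lay on at least $m_0$ earlier attempts, the reflection returns $\min\{n,L\lceil\kappa_t/L\rceil\}$. Otherwise it returns $n$. This satisfies Definition 3.2 with delay $L-1$.

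**An auxiliary game.** Fix $g\ge1$ with $gL\le n$, and split the first $gL$ levels into $g$ blocks of $L$ levels. The auxiliary game never reports success. On tails it answers $n$. On heads it processes the blocks $i=1,\dots,g$ of the submitted trace in order:

- If the node at depth $iL$ lay on fewer than $m_0$ earlier attempts, it answers $n$ and the round ends.
- Otherwise it *probes* the trace's segment in block $i$. The probe is positive if all $L$ edges are good. After a negative probe it answers $iL$ and the round ends.

The game ends at the first round $\tau$ with $g$ positive probes. Define the procedure arbitrarily on transcripts that cannot occur in the real game.

Before $\tau$, the two games give the same answers until a correct leaf is submitted. To check the first bullet, note that it applies only when $L=1$. All earlier probes of the round were then positive, so any first error lies at or below the current node. It too lay on fewer than $m_0$ attempts.

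The auxiliary game does not use the labels below depth $gL$. Given its entire course, each submitted leaf is correct with probability at most $(c/W)^{n-gL}$. Hence
$$\Pr(T>t)\ge\Pr(\tau>t)\big(1-t(c/W)^{n-gL}\big). \tag{11}$$

Any $j$ fixed distinct segments in one block are all negative with probability at least $a_j$, where we may take
$$
a_j=\prod_{i=0}^{j-1}\frac{W-c-i}{W-i}\quad\text{in (a) and (b)},\qquad a_j=\big(1-j(c/W)^L\big)_+\quad\text{in (c)}.
$$
In the first formula, set $a_j=0$ for $j>W-c$. That formula follows by exposing the edges one at a time: after $i$ bad edges, the next is good with probability at most $c/(W-i)$. The second is a union bound. Let $Y_1,\dots,Y_g$ be independent with $\Pr(Y_i\ge j)=a_j$, and let $Y=\sum_iY_i$.

**Lemma F.1.** For integers $x\ge1$ and $t\ge0$,
$$\Pr(\tau>t)\ge\Pr(Y\ge x)\,\Pr(\mathrm{Bin}(t,p)<x). \tag{12}$$
If $t\ge m_0x$, then also
$$\Pr(\tau>t)\ge\Pr(Y\ge x)-\Pr(\mathrm{Bin}(t-m_0x,p)\ge x). \tag{13}$$

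*Proof.* Let $X_i$ be the number of distinct segments probed in block $i$ before its first positive probe. Set $X_i=\infty$ if there is no positive probe, and let $X=\sum_iX_i$.

Condition on all coins, the procedure's randomness and the labels of blocks before $i$. A block is probed only after a positive probe in the preceding block, so these data determine $X_1,\dots,X_{i-1}$. They also determine the sequence of distinct segments that would be probed in block $i$ if all its probes were negative. If the first $j$ of these segments (or all of them, if there are fewer) really are negative, then $X_i\ge j$. This has conditional probability at least $a_j$. It follows that $X$ stochastically dominates $Y$, even given the coins.

Each negative probe uses a separate heads round. So $\tau\le t$ and $X\ge x$ together force at least $x$ heads by round $t$. This proves (12).

For (13), call a round *live* if its trace has a first error at depth at most $gL$ that lay on at least $m_0$ earlier attempts. Whether a round is live is determined before its coin is tossed. The coins of live rounds, read in order and extended by fresh coins, are therefore independent with heads probability $p$.

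Suppose $\tau\le t$ and $X\ge x$. Negative probes occur only in live rounds, so at least $x$ live rounds show heads. If $m_0>0$, then $L=1$ and the negative segments end at distinct first errors. Each of these was the first error of $m_0$ rounds that were not live. Thus there are at most $t-m_0x$ live rounds, which proves (13). ∎

**Proof of (a).** Take $c=\lceil\gamma W\rceil\le2W/3$ and $g=\lfloor n/2\rfloor\ge n/3$. By (11), it suffices to show $\Pr(\tau>c_0T^*)\ge2\delta$.

Put $z=(W-c)/c$ and $j_0=\lceil(W-c)/2\rceil$. Since $c\le\max\{1,2\gamma W\}$ and $W-c\ge W/3$,
$$z\ge\tfrac12,\qquad z\ge\tfrac16\min\{W,1/\gamma\},\qquad a_j\ge(1+2/z)^{-j}\quad\text{for } j\le j_0 .$$

Let $j_1=\lceil z/2\rceil\le j_0$. Then $a_{j_1}\ge1/5$ if $z\le2$, and $a_{j_1}\ge e^{-2}$ otherwise. So the fraction of indices with $Y_i\ge j_1$ has mean at least $1/8$. Since this fraction is at most $1$, it is at least $1/16$ with probability at least $1/16$. Therefore $x_1=\lceil gj_1/16\rceil$ satisfies $\Pr(Y\ge x_1)\ge4\delta$.

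Next let
$$j_2=\min\Big\{j_0,\Big\lfloor\frac z{2g}\log\frac1{4\delta}\Big\rfloor\Big\},\qquad x_2=gj_2 .$$
Then $\Pr(Y\ge x_2)\ge a_{j_2}^g\ge4\delta$. We have
$$x_1\ge\max\Big\{\frac g{16},\frac{gz}{32}\Big\},\qquad x_2+g\ge\min\Big\{\frac{gW}6,\frac z2\log\frac1{4\delta}\Big\}.$$
Hence $x=\max\{x_1,x_2\}$ satisfies
$$\Pr(Y\ge x)\ge4\delta,\qquad x=\Omega\Big(\min\Big\{nW,\frac{n+\log(1/\delta)}\gamma\Big\}\Big).$$

Now (13) gives $\Pr(\tau>mx)\ge4\delta$. By (12) and Markov's inequality, $\Pr(\tau>x/(2p))\ge2\delta$. Finally, the game cannot end without a head, so $\Pr(\tau>t)\ge(1-p)^t\ge e^{-2pt}$. This equals $2\delta$ at $t=\log(1/(2\delta))/(2p)$. The largest of these three thresholds is $\Omega(T^*)$. ∎

**Proof of (b).** Here $Y_i$ is distributed as the number of bad edges before the first good one in a random ordering of $W$ edges, $c$ of them good. Its mean is $(W-c)/(c+1)$. For small $\varepsilon'>0$, take
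$$g=n-\lceil\sqrt n\rceil,\qquad x=\lfloor(1-\varepsilon')g\,\mathbb EY_1\rfloor,\qquad t=mx+\lfloor(1-\varepsilon')x/p\rfloor .$$
By the law of large numbers, the right side of (13) tends to one. The last factor in (11) also tends to one, since $t$ is linear in $n$. Choose $\varepsilon'$ small in terms of $\varepsilon$. ∎

**Proof of (c).** Take $c=\gamma W$, $\theta=\gamma^L$, $g=\lfloor n/(2L)\rfloor\ge n/(4L)$ and $j=\max\{1,\lfloor1/(2\theta)\rfloor\}\ge1/(4\theta)$. Then $a_j\ge1/3$. As in (a), $x=\lceil gj/6\rceil\ge n/(96L\theta)$ satisfies $\Pr(Y\ge x)\ge1/6$. By (12) and Markov's inequality, $\Pr(\tau>x/(2p))\ge1/12$. Now apply (11). ∎

## G Proof of Theorem 5.1

### G.1 Geometric Resumption

Call a round *fresh* if its restart prefix is correct, and let $N$ be the number of failed fresh rounds. A failed round is an *exit* if $J_t\ge s_t-\kappa_t$, which is exactly the condition for the next round to be fresh. An *excursion* runs from a failed fresh round through the first exit at or after it.

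**Cost of the excursions.** All rounds of an excursion have the same first error, so at most $m$ of them are ineligible. Since $\kappa_t\le s_t\le r_t$, an eligible round is an exit with probability at least $p\beta^\Delta$. In particular, excursions end almost surely. There are at most $N$ exits, so Lemma B.1 gives
$$\mathbb ET\le1+\Big(m+\frac1{p\beta^\Delta}\Big)\mathbb EN. \tag{14}$$

**Number of excursions.** Let $\mu=\gamma/(1-\gamma)$ and $\nu=\beta/(1-\beta)$. If the $i$-th fresh round fails, let $x_i$ be the depth of its last correct node. If it succeeds, let $x_i=n+\mu$.

Reweighting never lowers the probability of a correct step. So a fresh round starting at depth $d$ satisfies
$$\mathbb E[x_i-d\mid\text{past}]\ge\sum_{j=1}^{n-d}\gamma^j+\mu\gamma^{n-d}=\mu .$$

Suppose the $i$-th excursion exits in round $t$. By memorylessness, the overshoot $J_t-(s_t-\kappa_t)$ has the same law as $J_t$, whatever the reflection did. Its mean is $\nu$. The next restart depth is at least $x_i$ minus this overshoot. Hence $x_{i+1}-x_i$ has conditional mean at least $\mu-\nu$ on the event $\{i\le N\}$.

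For every integer $I\ge0$, summing these increments gives
$$n+\mu\ge\mathbb Ex_{\min\{N,I\}+1}\ge\mu+(\mu-\nu)\,\mathbb E\min\{N,I\}.$$
Letting $I\to\infty$,
$$\mathbb EN\le\frac n{\mu-\nu}=\frac{n(1-\gamma)(1-\beta)}{\gamma-\beta}=n\sigma\big(1+(1-\gamma)\Delta\big).$$
Substituting this and $\beta^{-\Delta}\le e\gamma^{-\Delta}$ into (14) proves (a). ∎

### G.2 A Procedure of Optimal Order

Write $b=1/\gamma\ge2$ and $L=\Delta+1\ge2$. Let $L_0\ge15$ be an absolute constant chosen below. If $L<L_0$, part (a) gives $O(nbm+nb^L/p)$. This suffices, because $bm\le b^{1+L/4}/p\le b^L/p$. So assume $L\ge L_0$, and put
$$S=\lceil b^{L/4}\rceil,\qquad M=\lfloor L/4\rfloor .$$
We will advance $M$ steps for the price of $O(b^L/p)$ rounds.

Extend every leaf by an infinite chain of forced steps that inherit its correctness. Submitting an extended trace means submitting its leaf. For the analysis, let the procedure continue after a success, with $r_t=\infty$ on correct traces. All draws below are from the prior.

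**Audits.** An *audit at depth $D$* takes a batch of at most $S$ traces that share their prefix of length $D-\Delta$. It submits the first trace repeatedly until it is flagged at depth at most $D$, then the second, and so on. It uses at most $m+\lceil4S/p\rceil=O(S/p)$ rounds in total. The batch *survives* if these rounds run out before every trace has been so flagged. Audits have two properties.

- **(A1)** If some trace in the batch is correct up to depth $D$, the batch survives.
- **(A2)** If the shared prefix is incorrect, the batch survives with conditional probability at most $e^{-S}$.

Property (A1) holds because flags never precede the first error. For (A2), all rounds have the same first error, at depth at most $D-\Delta$. Survival then requires at least $4S/p$ eligible rounds with fewer than $S$ flags at depth at most $D$. Lemma B.1 with $\delta=e^{-S}$ bounds the probability of this.

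**Stages.** A *stage* starts from a node $u$ of depth $j$ and returns a node of depth $j+M$.

1. Set $w=u$, and repeat the following $\lceil20b^L/S\rceil$ times. Draw a child $v$ of $w$ and $S$ independent continuations of $v$. Audit this batch at depth $|w|+L$. If it survives, store all its traces and set $w=v$. If now $|w|=j+M$, return $w$.
2. For each stored trace, draw $\lceil10b^M\rceil$ independent continuations of its prefix of length $j+L$. Audit each continuation separately at depth $j+L+M$. If one survives, return its prefix of length $j+M$.
3. Otherwise return any node of depth $j+M$.

**Lemma G.1.** A stage uses $O(b^L/p)$ rounds. If $L_0$ is large enough and $u$ is correct, the stage returns a correct node with probability at least $0.999$.

*Proof.* At most $MS$ traces are stored. The number of audits is therefore
$$O(b^L/S+MSb^M)=O(b^{3L/4}+Lb^{L/2})=O(b^{3L/4}),$$
and each uses $O(b^{L/4}/p)$ rounds.

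By (A2), the probability that some batch with an incorrect shared prefix survives is $O(b^{3L/4})e^{-S}$. If none does, then $w$ is always correct, and so is any node returned in steps 1 or 2. It remains to bound the probability of reaching step 3 with $w$ correct throughout.

Since $S\gamma^\Delta\le1$, a batch drawn from a correct $w$ contains a trace correct up to depth $|w|+L$ with conditional probability at least
$$\gamma\big(1-(1-\gamma^\Delta)^S\big)\ge S\gamma^L/2 .$$
So the probability that all $\lceil20b^L/S\rceil$ batches are drawn from correct nodes and none contains such a trace is at most $e^{-10}$.

By (A1), any such trace is stored, and its prefix of length $j+L$ is correct. In step 2, except with probability $e^{-10}$, one of the continuations of this prefix is correct up to depth $j+L+M$. That continuation survives by (A1), so step 2 returns a node.

The total failure probability is at most $2e^{-10}+O(b^{3L/4})\exp(-b^{L/4})$. This is below $0.001$ for all $b\ge2$ once $L_0$ is large. ∎

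**Combining stages.** Keep a stack of nodes, initially holding only the root. In each iteration, let $v$ be the top node.

- If $v$ is not the root, audit one trace through $v$ at depth $|v|$. If it does not survive, pop $v$ and end the iteration.
- If $v$ is the root or the trace survives, let $u$ be the ancestor of $v$ at depth $\max\{0,|v|-L\}$. Run ten consecutive stages starting from $u$, and push the resulting node.

An iteration uses $O(b^L/p)$ rounds. Since $10M\ge2L$, depths increase by at least $L$ from each stack entry to the next. By (A1), a correct node is never popped.

With conditional probability at least $0.99$, an iteration either pops an incorrect node or pushes a correct one. This follows from Lemma G.1 if the ancestor $u$ is correct, and from (A2) if it is not.

Let $I$ be the position of the topmost correct node, with the root at position $0$. Let $Z$ be the number of entries above it. Popping an incorrect node or pushing a correct one increases $I-Z$ by at least $1$. Pushing an incorrect node decreases it by $1$. Hence $I\ge I-Z$ dominates a $\pm1$ random walk with drift $0.98$, and reaches $\lceil n/L\rceil$ after $O(n/L)$ iterations in expectation.

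The stack then holds a correct node of depth at least $n$, and one more round submits its leaf. The expected number of rounds is $O(nb^L/(pL))$, which proves (b). ∎
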